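# Evidence and Volume of Randomly Rotated Log-Concave Models via Expectation Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many quantities in learning theory, including Bayesian evidence and version-space volume, are integrals of a product of two log-concave factors. The expectation consistent (EC) approximation estimates such an integral by matching a mean vector and one scalar variance. It has been conjectured to be exact to leading order for rotationally invariant data. We prove a finite-dimensional form of this prediction for two log-concave factors in random relative position. In dimension $n$, with all conditioning parameters polynomial in $n$, the error in the log-integral is $O(\sqrt n\log^2 n)$ with high probability. If one factor is strongly log-concave at the scale of the EC variance, the error is $O(\log^2 n)$. Neither factor has to be smooth, separable or correctly specified, and there is no high-temperature condition. The proof combines an entropy inequality, a spherical harmonic expansion and analytic continuation along random rotations. As applications, we obtain formulas for the Gardner volume of correlated patterns and for the volume of the intersection of two randomly rotated convex bodies.

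**Keywords:** expectation consistency, marginal likelihood, Gardner volume, rotational invariance, log-concave measures

## 1 Introduction

Since Gardner (1988) computed the volume of the weights that classify a random sample correctly, high-dimensional integrals have been central to the theory of learning. The marginal likelihood of a Bayesian regression model is an integral of the same kind. In both cases, one factor describes the prior and the other describes the data.

Expectation propagation (Minka, 2001) and its EC formulation (Opper and Winther, 2005) approximate these integrals while integrating only one factor at a time. Maillard et al. (2019, Conjecture 1 and the following discussion) conjectured that EC is asymptotically exact for rotationally invariant models throughout the replica-symmetric phase. Log-concave models are expected to be in that phase at every temperature.

We study the log-concave case for two reasons. First, it contains hard constraints and non-separable priors, such as total variation and the nuclear norm, which coordinatewise arguments do not reach. Second, a leading-order result permits an $o(n)$ error in the log-evidence, which is too coarse for comparing similar models. Our contributions are the following.

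- We bound the EC error by $O(\sqrt n\log^2K)$, where $K$ bounds all conditioning parameters. The true log-integral exceeds the EC value by at most $O(\log K)$.
- We reduce the error to $O(\log^2K)$ in the strongly log-concave regime, still without smoothness.
- We deduce formulas for version spaces and for intersections of convex bodies. They hold for a typical rotation, rather than on average.

Section 2 discusses earlier work. Sections 3 and 4 define the problem and the approximation. Section 5 contains the analysis, Section 6 the applications, and Section 7 the remaining questions. Proofs are in the appendices.

## 2 Related Work

**Rotationally Invariant Models.** Fan and Wu (2021) and Fan, Misiakiewicz, Wang and Wen (2026) establish replica-symmetric formulas for orthogonally invariant spin glasses. Li, Fan, Sen and Wu (2022) treat correctly specified linear regression with an i.i.d. prior, using the conditional second moment method of Bolthausen (2019). Their prior need not be log-concave, but *the spectrum of the design must satisfy a high-temperature condition, and the error is $o(n)$.* Gerbelot, Abbara and Krzakala (2023) analyze convex estimators, *which concerns minima rather than integrals.*

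**Log-Concave Models with Independent Data.** Shcherbina and Tirozzi (2003) proved Gardner's formula, and Shinzato and Kabashima (2008) derived a non-rigorous extension to correlated patterns. Barbier, Chen, Panchenko and Sáenz (2021) and Sáenz and Sur (2026) study misspecified posteriors. *The rigorous results in this group are asymptotic and assume independent design entries.*

**Finer Error Bounds.** Dehaene and Barthelmé (2015) bound the error of expectation propagation in the classical large-sample regime. Liu and Yu (2026) prove that the Thouless–Anderson–Palmer (TAP) approximation has error $O_P(1)$ in a high-dimensional linear model. This is sharper than our bound, but *it concerns a spherical prior and a Gaussian likelihood.*

**Random Convex Geometry.** Amelunxen, Lotz, McCoy and Tropp (2014) determine when two randomly rotated cones intersect. *Their formula does not give the volume of a typical intersection.*

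**Techniques.** Our entropy inequality adapts the proof of the Gaussian B-theorem by Cordero-Erausquin, Fradelizi and Maurey (2004); see also Hargé (2008). A related re-centering device appears in Liu, Sun and Xiong (2026). Conditioning on a stationary point through a Kac–Rice formula follows Fan, Mei and Montanari (2021) and Huang (2024). Using analyticity to control small values in high dimension is in the spirit of Nazarov, Sodin and Volberg (2003).

## 3 Problem Formulation

For convex functions $f,g$ on $\mathbb R^n$ and a rotation $O\in SO(n)$, we seek

$$Z=\int_{\mathbb R^n}e^{-g(x)-f(Ox)}\,dx .$$

We call a random rotation **$k$-pinned** if it is uniform on

$$\{O\in SO(n):Ou=O_0u\text{ for all }u\in L\}$$

for a fixed rotation $O_0$ and a fixed subspace $L$ of dimension at most $k$. The case $k=0$ is Haar measure. Pinning allows $f$ and $g$ to depend on labels produced by a teacher, because we can condition on the image of the teacher vector. Haar measure on $O(n)$ is covered by conditioning on the determinant and absorbing a reflection into $f$.

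## 4 Description of the Approximation

### 4.1 Background on Expectation Consistency

EC multiplies each factor by an isotropic Gaussian that stands in for the other factor. The two resulting densities must have the same mean, after rotation, and the same average variance $v$. The product of the two Gaussians must also have these moments.

These are the fixed-point equations of vector approximate message passing (Rangan, Schniter and Fletcher, 2019). That iteration is an analogue of the alternating direction method of multipliers, with expectations in place of proximal steps (Fletcher et al., 2016).

### 4.2 The Variational Form

Write $H$ for differential entropy and $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$. For random vectors with $\operatorname{Var}X=\operatorname{Var}Y=nv$, define

$$\mathcal E(X,Y)=H(X)-\mathbb Eg(X)+H(Y)-\mathbb Ef(Y)-\frac n2\log(2\pi ev).$$

Call such a pair *admissible* if $\mathbb EY=O\,\mathbb EX$, and set

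$$\log Z_{\rm EC}=\sup\{\mathcal E(X,Y):(X,Y)\text{ admissible}\}.\tag{1}$$

For smooth factors, Lemma 2 shows that the supremum is attained at the solution of the EC equations. Let $\underline v$ be the infimum of $v$ over admissible pairs with $\mathcal E\ge\log Z_{\rm EC}-1$.

## 5 Theoretical Analysis

We first write $Z/Z_{\rm EC}$ as an integral of two centered densities. We bound this integral when the densities are fixed, and then account for their dependence on $O$.

### 5.1 Assumptions, Definitions, and an Equivalent Expression of the Error

**Assumption 1.** The functions $f,g:\mathbb R^n\to\mathbb R$ are convex, and $g$ is $\alpha$-strongly convex with $\alpha\ge1/K$. For each of the two functions, any subgradients $\xi$ at $x$ and $\xi'$ at $x'$ satisfy $|\xi-\xi'|\le K(1+|x-x'|)$.

**Assumption 2.** The rotation $O$ is $k$-pinned, $n\ge n_0(k)$, and $n\le K\le\exp(n^{1/3})$.

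Sums of smooth and Lipschitz convex functions satisfy the growth condition. Since $K$ enters our bounds only through $\log K$, a ridge term of size $n^{-100}$ suffices for Assumption 1.

Constants $C,c>0$ depend only on $k$ and may change between occurrences. We write $A\lesssim B$ for $A\le K^CB$, and put $\varphi(x)=x-1-\log x$.

**Lemma 1.** *Let $\mu\propto e^{-V}$, where $V$ is smooth and has bounded Hessian $\nabla^2V\succeq\delta I\succ0$. Let $P_j$ be nonzero orthogonal projections summing to $I$. Let $\rho$ be a density with finite second moment, and let $V_j,\tilde V_j$ be the variances of $P_jx$ under $\mu,\rho$. Then*

$$\mathrm{KL}(\rho\|\mu)\ge\frac\delta2\Big(|\mathbb E_\rho x-\mathbb E_\mu x|^2+\sum_jV_j\,\varphi(\tilde V_j/V_j)\Big).$$

*Proof.* See Appendix A.

Call the model *smooth* if $f,g\in C^\infty$ and both Hessians lie between $\alpha I$ and $KI$. Appendix E reduces the general case to this one. For $\lambda\in[0,4K]$ and $w=(m,z)\in\mathbb R^{2n}$, define

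$$\Phi_\lambda(w)=\sup\{\mathcal E(X,Y)-\lambda nv/2:\ \mathbb EX=m,\ \mathbb EY=z\}.$$

Let $w_O$ maximize $\Phi_\lambda$ on the subspace $z=Om$, with value $\Phi^*_\lambda$. In particular, $\Phi_0^*=\log Z_{\rm EC}$.

**Lemma 2.** *In a smooth model, for each $w$ there are unique $a,a'\ge0$ and $\theta,\theta'\in\mathbb R^n$ such that*

$$\mu(y)\propto e^{-g(m+y)+\theta\cdot y-(a+\lambda)|y|^2/2},\qquad \nu(y)\propto e^{-f(z+y)+\theta'\cdot y-a'|y|^2/2}$$

*are centered and have variance $nv$, where $v=1/(a+a')$. The following hold.*

1. *The parameters are smooth in $w$, with $a\in[\alpha,K]$ and $a'-\lambda\in[\alpha,K]$. The translates of $\mu,\nu$ by $m,z$ attain $\Phi_\lambda(w)$.*
2. *We have $\nabla\Phi_\lambda=-(\theta,\theta')$ and $\alpha I\preceq-\nabla^2\Phi_\lambda\preceq KI$. Up to a term of rank at most two, $-\nabla^2\Phi_\lambda$ equals $\operatorname{diag}(H_1,H_2)$ with $\alpha I\preceq H_i\preceq KI$.*
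3. *Let $\gamma_v$ be the density of $N(0,vI)$, and put $W(w,O)=\int\mu(y)\nu(Oy)/\gamma_v(y)\,dy$. At $w=w_O$,*

$$\int e^{-g(x)-f(Ox)-\lambda|x-m|^2/2}\,dx=e^{\Phi_\lambda^*}\,W(w_O,O).\tag{2}$$

*Proof.* See Appendix B.

### 5.2 Bounds on the Correction Factor

The factor $W$ is invariant under rescaling, so we may take $v=1$. The next two lemmas need $n\ge n_0(k)$ and $K\ge n$, but no upper bound on $K$.

**Lemma 3.** *Let $\mu,\nu$ be fixed smooth centered densities of variance $n$, with*

$$\delta I\preceq-\nabla^2\log\mu\preceq KI,\qquad\delta'I\preceq-\nabla^2\log\nu\preceq KI .$$

*Suppose that $\delta,\delta'\in[1/K,1-1/K]$ and $s:=\delta+\delta'-1\ge1/K$. Let $O$ be $k$-pinned and $W(O)=\int\mu(y)\nu(Oy)/\gamma_1(y)\,dy$. For every $\beta\ge1$ there is $C_\beta=C(k,\beta)$ such that, with probability at least $1-K^{-\beta}$,*

$$\log W\le C_\beta\log K,\qquad\text{and}\qquad\log W\ge-\frac{C_\beta\log^2K}{s}\quad\text{if }s\ge\frac{C_\beta\log K}{\sqrt n}.$$

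*Proof.* See Appendix C.

**Lemma 4.** *Fix a smooth model and $\lambda$. Let $\mathcal U\subset\mathbb R^{2n}\times SO(n)$ be open. Suppose that $\mathbb P((w,O')\in\mathcal U)\le p$ for every fixed $w$ and every $(k+2)$-pinned $O'$. Then every $k$-pinned $O$ satisfies $\mathbb P((w_O,O)\in\mathcal U)\lesssim\sqrt p$.*

*Proof.* See Appendix D.

### 5.3 Main Result

**Theorem 5.** *Under Assumptions 1 and 2, with probability at least $1-1/K$,*

$$-C\sqrt n\,\log^2K\ \le\ \log Z-\log Z_{\rm EC}\ \le\ C\log K.\tag{3}$$

*On the same event, if $\alpha\underline v\ge C\log K/\sqrt n$, then*

$$\log Z-\log Z_{\rm EC}\ \ge\ -\frac{C\log^2K}{\alpha\underline v}.\tag{4}$$

*Proof.* See Appendix E.

The condition for (4) is usually easy to check. Gaussians maximize entropy at a given variance, so $\mathcal E\le\frac n2\log(2\pi ev)$ when $f,g\ge0$. If also $Z\ge e^{-O(n)}$, then (3) shows that $\underline v$ is bounded below. For constant $\alpha$ and polynomial $K$, the error is therefore $O(\log^2n)$.

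## 6 Applications

### 6.1 Bayesian Linear Regression

Let $y=Ab_*+\text{noise}$ with $A=SO^\top$, where $O$ is Haar and independent of $S$, $b_*$ and the noise. Take a prior proportional to $e^{-f(b)-\alpha|b|^2/2}$. With $x=O^\top b$, the evidence is $Z$ up to normalization, where

$$g(x)=\frac{|y-Sx|^2}{2\sigma^2}+\frac\alpha2|x|^2 .$$

Conditioning on $S$, $b_*$, $O^\top b_*$ and the noise fixes $g$ and leaves $O$ 1-pinned. Theorem 5 thus applies to any signal and any convex Lipschitz penalty $f$. The working noise level $\sigma$ and the ridge $\alpha$ may be polynomially small.

### 6.2 Version Spaces

Let $A=OS\in\mathbb R^{n\times d}$ contain $n$ patterns, and let $\mathcal C\subset\mathbb R^n$ be convex with nonempty interior. For independent standard Gaussian vectors $b,\xi$, define

$$Z_\varepsilon=\mathbb P_{b,\xi}(Ab+\varepsilon\xi\in\mathcal C).$$

This equals $Z$ when $e^{-g}$ is the density of $N(0,SS^\top+\varepsilon^2I/2)$ and $e^{-f}=\mathbf 1_{\mathcal C}*\gamma_{\varepsilon^2/2}$.

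**Corollary 6.** *Fix $c_0,C_0>0$. Suppose that $\|S\|\le1$, that $S$ has at least $c_0n$ singular values above $c_0$, and that $n^{-C_0}\le\varepsilon\le1$. For large $n$ and $k$-pinned $O$, with probability at least $1-1/n$, either $Z_\varepsilon<e^{-C_0n}$ or*

$$|\log Z_\varepsilon-\log Z_{\rm EC}|\le C(k,c_0,C_0)\log^2n.$$

*Proof.* See Appendix F.

For $\mathcal C=\{z:y_iz_i\ge\kappa\text{ for all }i\}$, the quantity $Z_0$ is the Gardner volume with Gaussian weights. It lies between the values of $Z_\varepsilon$ at margins $\kappa\pm n\varepsilon$, up to an additive $ne^{-n^2/2}$.

### 6.3 Intersections of Convex Bodies

For convex bodies $\mathcal A,\mathcal B$, let $V_{\rm EC}$ be the supremum of $H(X)+H(Y)-\frac n2\log(2\pi ev)$ over admissible pairs with $X\in\mathcal A$ and $Y\in\mathcal B$.

**Corollary 7.** *Let $\mathcal A,\mathcal B$ lie in the unit ball, let $O$ be $k$-pinned, and let $n_0(k)\le n\le K\le\exp(n^{1/4})$. With probability at least $1-1/K$, either $\mathcal A\cap O^\top\mathcal B$ contains no ball of radius $1/K$, or*

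$$-C\sqrt n\log^2K\le\log\operatorname{vol}(\mathcal A\cap O^\top\mathcal B)-V_{\rm EC}\le C\log K.$$

*For two equal centered balls, the difference is at least $\frac14\log n-C$. Hence the upper bound has the optimal order for polynomial $K$.*

*Proof.* See Appendix F.

## 7 Conclusions and Future Work

A mean vector and one variance determine the integral of two randomly rotated log-concave factors, with only logarithmic dependence on conditioning. The analysis covers one rotation. It bounds the error for the observed data and does not compute a deterministic limit.

Three questions remain: i) whether the error is polylogarithmic without strong log-concavity, ii) whether the bounds extend to networks with several independent rotations, and iii) whether posterior means are equally accurate.

## Appendix A. Proof of Lemma 1

### Step 1: A variance inequality

Let a probability measure have a smooth potential $U$ with bounded Hessian $\nabla^2U\succeq I$. We claim that every polynomial $\psi$ satisfies

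$$\operatorname{Var}\psi\le|\mathbb E\nabla\psi|^2+\tfrac12\operatorname{Var}\nabla\psi.\tag{5}$$

Put $\mathcal L=\Delta-\nabla U\cdot\nabla$. For $u\in C_c^\infty$, Bochner's identity and the Poincaré inequality give

$$\mathbb E(\mathcal Lu)^2\ge\mathbb E\|\nabla^2u\|_F^2+\mathbb E|\nabla u|^2\ge2\operatorname{Var}\nabla u+|\mathbb E\nabla u|^2.$$

Since $-\mathbb E\psi\mathcal Lu=\mathbb E\nabla\psi\cdot\nabla u$, completing squares bounds $-2\mathbb E\psi\mathcal Lu-\mathbb E(\mathcal Lu)^2$ by the right side of (5). The functions $\mathcal Lu$ are dense in the mean-zero part of $L^2$ (Cordero-Erausquin et al., 2004). Taking the supremum over $u$ proves (5).

### Step 2: A concave interpolation

Normalize so that $\delta=1$ and $\mathbb E_\mu x=0$. Put $V_0=V-|x|^2/2$, $b=\mathbb E_\rho x$, and $Q(t)=\sum_je^{t\kappa_j}P_j$ with $e^{\kappa_j}=V_j/\tilde V_j$. Define the smooth function

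$$G(t)=\min_\theta\log\int\exp\Big(-V_0(x)-\tfrac12(x-tb)^\top Q(t)(x-tb)+\theta\cdot(x-tb)\Big)dx.$$

At the minimizer, $y=x-tb$ is centered and the potential has Hessian at least $Q$. Freezing $\theta$ gives an upper bound that touches $G$ at $t$. Therefore

$$G''\le\operatorname{Var}\big(b^\top Qy-\tfrac12y^\top Q'y\big)-b^\top Qb-\tfrac12\mathbb E\,y^\top Q''y\le0.$$

The last step is (5) in the coordinates $Q^{1/2}y$, together with $Q'Q^{-1}Q'=Q''$.

### Step 3: Comparing the endpoints

Concavity gives $G(1)\le G(0)-\frac12\sum_j\kappa_jV_j$. The Gibbs variational principle, tested with $\rho$, gives

$$G(1)\ge G(0)-\mathrm{KL}(\rho\|\mu)+\tfrac12|b|^2-\tfrac12\sum_j(e^{\kappa_j}-1)\tilde V_j.$$

Combining the two inequalities proves the lemma. ∎

## Appendix B. Proof of Lemma 2

### Step 1: Existence

For given $a,a'\ge0$, the centering tilts $\theta,\theta'$ are the unique minimizers of the log-partition functions. They depend smoothly on the parameters. Denote the resulting variances by $nv_1(a)$ and $nv_2(a')$.

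The Cramér–Rao and Brascamp–Lieb inequalities give

$$(a+\lambda+K)^{-1}I\preceq\operatorname{Cov}_\mu\preceq(a+\lambda+\alpha)^{-1}I,\tag{6}$$

and the same holds for $\nu$ with $a'$ in place of $a+\lambda$. Hence the map

$$(a,a')\mapsto\big(1/v_2(a')-a',\ 1/v_1(a)-a\big)$$

preserves $[\alpha,K]\times[\lambda+\alpha,\lambda+K]$. Brouwer's theorem gives a solution.

### Step 2: Optimality and concavity

Let $\phi$ be the value of $\mathcal E-\lambda nv/2$ at a solution. Consider a pair with means $w+h$, where $h=(h_1,h_2)$, and common variance $n\tilde v$. Expanding the two relative entropies shows that its value equals

$$\phi-(\theta,\theta')\cdot h-\mathrm{KL}(X-m\|\mu)-\mathrm{KL}(Y-z\|\nu)+\frac{a+\lambda}2|h_1|^2+\frac{a'}2|h_2|^2+\frac n2\varphi(\tilde v/v).$$

By Lemma 1 and $(a+a')v=1$, this is at most

$$\phi-(\theta,\theta')\cdot h-\frac\alpha2|h|^2-\alpha nv\,\varphi(\tilde v/v).$$

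Taking $h=0$ shows that $\phi=\Phi_\lambda(w)$. Equality forces $\tilde v=v$, and then both relative entropies vanish. The densities, and hence the parameters, are unique.

Integration by parts gives $\theta=\mathbb E_\mu\nabla g(m+y)$ and $\theta'=\mathbb E_\nu\nabla f(z+y)$. Translating the optimal pair therefore gives

$$\Phi_\lambda(w+h)\ge\phi-(\theta,\theta')\cdot h-\frac K2|h|^2.$$

These two bounds yield the gradient formula and the curvature bounds.

### Step 3: Smoothness

The quantity $-2nv_1'(a)$ is the variance of $|y|^2$ after subtracting its projection onto linear functions. It is positive, and by (5) it is at most $2nv/(a+\alpha)$. Thus $x_1=-v_1'/v^2$ satisfies $1/x_1>av$. Likewise, $x_2=-v_2'/v^2$ satisfies $1/x_2>a'v$.

The Jacobian determinant of the equations $v_i-(a+a')^{-1}=0$ is

$$v^4x_1x_2(1-1/x_1-1/x_2)\ne0.$$

The implicit function theorem and uniqueness give smoothness.

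At fixed $a$, we have $\partial_m\theta=\operatorname{Cov}_\mu^{-1}-(a+\lambda)I=:H_1$, and similarly $\partial_z\theta'=:H_2$. Both lie between $\alpha I$ and $KI$ by (6). The dependence of $a,a'$ on $w$ adds rank at most two.

### Step 4: The identity

The normalizing constants of $\mu,\nu$ satisfy $Z_\mu Z_\nu(2\pi v)^{-n/2}=e^{\Phi_\lambda(w)}$. At $w_O$, stationarity gives $\theta+O^\top\theta'=0$. The linear tilts therefore cancel in $\mu(y)\nu(Oy)$, which proves (2). ∎

## Appendix C. Proof of Lemma 3

After absorbing $O_0$ into $\nu$, the rotation is Haar on $SO(E)$, where $E=L^\perp$ has dimension $N\ge n-k$. Write $y=t+r\omega$, with $t\in L$ and $\omega$ a unit vector in $E$. Let $\sigma$ be the uniform probability measure on the unit sphere of $E$.

### Step 1: Truncation

Put $\delta_0=\delta-s/2$ and $\delta_0'=\delta'-s/2$, so that $\delta_0+\delta_0'=1$. The functions

$$\tilde g=-\log\mu-\delta_0|y|^2/2,\qquad\tilde f=-\log\nu-\delta_0'|y|^2/2$$

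have Hessians between $(s/2)I$ and $KI$, and

$$W=(2\pi)^{n/2}\int e^{-\tilde g(y)-\tilde f(Oy)}\,dy.$$

Since $\mathbb E_\mu\nabla\log\mu=0$, we have $|\nabla\log\mu(y)|\le K(|y|+\sqrt n)$, and likewise for $\nu$. The normalized integrand therefore has second moment at most $K^C$. Its one-dimensional marginals are log-concave with variance at least $1/(2K)$, so their densities are at most $C\sqrt K$.

For every $O$, the integrand thus puts at least half its mass on

$$\mathcal R=\{|t|\le K^C,\ K^{-C}\le r\le K^C\}.$$

Let $W^\circ$ be the integral restricted to $\mathcal R$. Then $W/2\le W^\circ\le W$, and $\log W^\circ$ is $K^C$-Lipschitz in $O$.

### Step 2: A lower bound on the first moment

For $b\ge0$ and $u\in(0,1]$, we claim that

$$\int_Ee^{-\tilde g-b|y|^2/2}\gtrsim u^n\exp\big(\delta_0n/2-bu^2n/2\big).\tag{7}$$

Tilt the integrand on $\mathbb R^n$ by a linear function of $t$ so that its $t$-marginal is centered. The tilt vanishes on $E$. The marginal is log-concave with covariance at most $2KI$. Its density at its mean is at least $e^{-k}$ times its maximum (Fradelizi, 1997), and hence at least $K^{-C}$. The left side of (7) is therefore at least $K^{-C}$ times the tilted integral over $\mathbb R^n$.

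Now test the Gibbs variational principle with $uY$, where $Y\sim\mu$. The tilt has mean zero, convexity gives $\mathbb E\tilde g(uY)\le\mathbb E\tilde g(Y)$, and $H(Y)-\mathbb E\tilde g(Y)=\delta_0n/2$. This proves (7).

Let $I_g(r)$ be the surface integral of $e^{-\tilde g}$ over the sphere of radius $r$ in $E$. Let $r_g(b)$ be the median radius under the density proportional to $e^{-\tilde g-b|y|^2/2}$ on $E$. This median is continuous in $b$, tends to zero as $b\to\infty$, and satisfies $r_g(0)\ge K^{-C}$.

Under a $\kappa$-strongly log-concave probability measure, a set of mass $1/2$ has boundary measure at least $\sqrt{\kappa/2\pi}$ (Bakry and Ledoux, 1996). Applying this to the median ball and using (7) gives

$$I_g(r_g(0))\gtrsim e^{\delta_0n/2},\qquad I_g(r)\gtrsim e^{\delta_0n/2}(r/\sqrt n)^n\quad\text{for }r\le\min\{r_g(0),\sqrt n\}.$$

The first bound uses $b=0$ and $u=1$. For the second, choose $b$ with $r_g(b)=r$ and take $u=r/\sqrt n$. The same bounds hold for $\tilde f$.

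At $r_*=\min\{r_g(0),r_f(0),\sqrt n\}$, at most one of the two factors loses the power of $r_*/\sqrt n$. Hence

$$\frac{(2\pi)^{n/2}I_g(r_*)I_f(r_*)}{|S^{N-1}|\,r_*^{N-1}}\gtrsim\frac{(2\pi e)^{n/2}(r_*/\sqrt n)^n}{|S^{N-1}|\,r_*^{N-1}}\gtrsim1.$$

The left side is the integrand of $\mathbb EW$ in the variables $(t,r)$, evaluated at $(0,r_*)$. Its logarithm is $K^C$-Lipschitz nearby. Therefore $\mathbb EW\gtrsim1$.

### Step 3: The overlap of two samples

Let $\mu_{t,r}(\omega)$ be the density of $\mu$ with respect to $dt\,dr\,d\sigma$. Define $\nu_{t,r}$ and $\gamma_{t,r}$ in the same way. On $\mathcal R$, Stirling's formula gives $\gamma_{t,r}\gtrsim e^{-\Theta}$, where

$$\Theta=\frac{|t|^2}2+\frac n2\varphi(r^2/n)\ge0.$$

Fix $(t,r)\in\mathcal R$ and an integer $d\ge0$. Let $Y,Y'$ be independent samples from $\mu$, and put $q=\omega\cdot\omega'$. Let $\mathcal D$ be the event that both samples have coordinates within $\eta r$ of $(t,r)$. Here $\eta=(K(d+1))^{-C}$ with $C$ large.

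Condition $\mu\otimes\mu$ on $\mathcal D\cap\{q\ge x\}$, for $x\in[0,1)$. The relative entropy of this conditional law is minus the log-probability of the event. Apply Lemma 1 with the two blocks $(Y\pm Y')/\sqrt2$, each of which has unconditional variance $n$.

The $L$-component of the conditional mean contributes at least $\delta|t|^2-1$. Absorb the $E$-components into the variances using $\varphi(x_1+x_2)\le\varphi(x_1)+x_2$ for $x_2\ge0$. The resulting second moments are

$$M_\pm=r^2\big(1\pm\bar q+O(\eta)\big),$$

where $\bar q\ge x$ is the conditional mean of $q$. Moreover,

$$\varphi(M_+/n)+\varphi(M_-/n)\ge2\varphi(r^2/n)-\log(1-x^2+C\eta)-1/n.$$

The event $q\le-x$ is handled identically. Consequently,

$$\mathbb P(\mathcal D,\ |q|\ge x)\le Ce^{-2\delta\Theta}(1-x^2+C\eta)^{\delta N/2}.$$

Integrate this against $d\,x^{d-1}$, or take $x=0$ if $d=0$. The polar density varies by at most a factor of two within distance $\eta r$ of $(t,r)$. With $p=\delta N$, we obtain

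$$\iint\mu_{t,r}(\omega)\mu_{t,r}(\omega')|q|^d\,d\sigma\,d\sigma\lesssim(d+1)^Ce^{-2\delta\Theta}\,\frac{\Gamma(\frac d2+1)\Gamma(\frac p2+1)}{\Gamma(\frac{d+p}2+1)}.\tag{8}$$

### Step 4: Decay of the spherical harmonics

Let $\Pi_\ell$ project onto spherical harmonics of degree $\ell$, and let $D_\ell$ be their dimension. With $\chi(x)=x\log x$,

$$\log D_\ell=\chi(N+\ell)-\chi(N)-\chi(\ell)+O(\log(N+\ell)).\tag{9}$$

The kernel $q^d$ is positive semidefinite. When $d-\ell$ is even and nonnegative, the Funk–Hecke formula gives its eigenvalue in degree $\ell$ as

$$c_{d,\ell}=\frac{d!\,\Gamma(N/2)}{2^d\,(\frac{d-\ell}2)!\,\Gamma(\frac{N+d+\ell}2)}.$$

Thus $c_{d,\ell}\|\Pi_\ell\mu_{t,r}\|^2$ is bounded by (8). Up to $O(\log(N+d))$, the logarithm of the Gamma ratio in (8) divided by $c_{d,\ell}$ is

$$\tfrac12\big[\chi(p)-\chi(N)-\chi(d)-\chi(d+p)+\chi(d-\ell)+\chi(N+d+\ell)\big].\tag{10}$$

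Set $\bar p=N-p$ and choose $d=\ell(N+\ell)/\bar p\ge\ell$. This is polynomial in $K$ and $\ell$, so rounding it up to the required parity costs only a logarithmic term. For this choice,

$$d-\ell=\frac{\ell(\ell+p)}{\bar p},\qquad d+p=\frac{(\ell+p)(\ell+\bar p)}{\bar p},\qquad N+d+\ell=\frac{(N+\ell)(\ell+\bar p)}{\bar p}.$$

Substitute these identities into (10), and write $G_\ell(x)=\chi(\ell+x)-\chi(x)$. Using (9), we get

$$\|\Pi_\ell\mu_{t,r}\|^2\lesssim(\ell+1)^Ce^{-2\delta\Theta}\sqrt{D_\ell}\,\exp\Big(\tfrac12\big[G_\ell((1-\delta)N)-G_\ell(\delta N)\big]\Big).\tag{11}$$

The same bound holds for $\nu$ with $\delta'$.

In $L^2(SO(E))$ we have the orthogonal expansion $W^\circ=\sum_\ell W_\ell$, where

$$W_\ell(O)=\int_{\mathcal R}\frac{\langle\Pi_\ell\mu_{t,r},(\Pi_\ell\nu_{t,r})\circ O\rangle}{\gamma_{t,r}}\,dt\,dr.$$

By Schur orthogonality, the inner product has mean square $\|\Pi_\ell\mu_{t,r}\|^2\|\Pi_\ell\nu_{t,r}\|^2/D_\ell$. Also, $G_\ell'\ge\log(1+\ell/N)$ on $(0,N]$, and

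$$\delta-(1-\delta')=\delta'-(1-\delta)=s.$$

The factors involving $\Theta$ combine to $e^{-2s\Theta}\le1$. Minkowski's inequality and (11) now give

$$\|W_\ell\|_2^2\lesssim(\ell+1)^C(1+\ell/N)^{-sN}.\tag{12}$$

The case $\ell=0$ gives $\mathbb EW\lesssim1$. Markov's inequality proves the upper bound of the lemma.

From now on, assume $s\ge C_\beta\log K/\sqrt n$. Summing (12) gives $\mathbb E(W^\circ)^2\lesssim1$. By Step 2 and the Paley–Zygmund inequality, the set

$$\mathcal G=\{W^\circ\ge K^{-C}\}$$

has probability at least $K^{-C}$. Write $W^\circ=P+T$ with $P=\sum_{\ell\le N}W_\ell$. Then

$$\|W_\ell\|_2^2\lesssim2^{-s\ell}\quad(\ell\le N),\qquad\|T\|_2^2\lesssim2^{-sN/2}.\tag{13}$$

### Step 5: A random analytic curve

Let $R$ be an independent Brownian motion on $SO(E)$ at time $\tau=cs$, started at $I$. Its generator is $N^{-1}$ times the Laplacian of the Frobenius metric.

The Ricci curvature of this metric is $(N-2)/4$ (Anderson, Guionnet and Zeitouni, 2010). The semigroup therefore satisfies a log-Sobolev inequality with an absolute constant. The resulting two-set reverse hypercontractive inequality (Mossel, Oleszkiewicz and Sen, 2013) states that, for $\tau\le1$ and measurable sets $\mathcal S,\mathcal G$,

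$$\mathbb P(O\in\mathcal S,\ RO\in\mathcal G)\ge\big(\mathbb P(\mathcal S)\,\mathbb P(\mathcal G)\big)^{C/\tau}.\tag{14}$$

We next show that $R$ is close to $I$. For a unit vector $u$, the process $1-u\cdot Ru$ has drift at most $1/2$. Until it reaches $16\tau$, its quadratic variation on $[0,\tau]$ is at most $32\tau^2/N$. It therefore reaches that level with probability at most $e^{-3.75N}$.

A $1/2$-net of size $5^N$ shows that $\Omega=\{\|R-I\|\le12\sqrt\tau\}$ has probability at least $1-e^{-2N}$. On $\Omega$, put $\mathcal X=\log R$, so that $\|\mathcal X\|\le C\sqrt\tau$. Since $P$ is a polynomial in the matrix entries,

$$F(\zeta)=P(e^{\zeta\mathcal X}O)$$

is an entire function. We claim that

$$\mathbb E\,\mathbf 1_\Omega|F(\zeta)|^2\lesssim1\qquad(|\zeta|\le4).\tag{15}$$

Each $W_\ell$ is a linear combination of matrix entries of the degree-$\ell$ representation $\pi_\ell$. The law of $\mathcal X$ is invariant under conjugation. Schur orthogonality therefore gives

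$$\mathbb E\,\mathbf 1_\Omega|W_\ell(e^{\zeta\mathcal X}O)|^2=\frac{\|W_\ell\|_2^2}{D_\ell}\,\mathbb E\,\mathbf 1_\Omega\operatorname{tr}\pi_\ell(\Sigma),\qquad\Sigma=e^{2i(\operatorname{Im}\zeta)\mathcal X}.$$

The eigenvalues of $\Sigma$ other than $1$ come in pairs $e^{\pm x}$ with $|x|\le C\sqrt\tau$. Since $\pi_\ell$ is contained in the $\ell$-th symmetric power, for $0<u\le1/2$ we have

$$\operatorname{tr}\pi_\ell(\Sigma)\le u^{-\ell}\det(I-u\Sigma)^{-1}\le u^{-\ell}(1-u)^{-N}e^{CNu\tau}.$$

For $1\le\ell\le N$, take $u=\ell/(N+\ell)$. By (9), the trace is $\lesssim D_\ell e^{C\tau\ell}$. If $c=\tau/s$ is small, the decay in (13) absorbs this growth. This proves (15).

### Step 6: Propagation of smallness

Let $M=\exp(C_1\log K/s)$ and $\epsilon=M^{-C_2\log K}$. Choose $C_1$, then $C_2$, and then $C_\beta$ sufficiently large. The assumption on $s$ ensures that

$$e^{-2N}\le\frac1{4M},\qquad M^22^{-sN/2}\le\epsilon^2.$$

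Suppose that $\mathcal S=\{W^\circ\le\epsilon\}$ has probability at least $K^{-\beta}/2$. Then the event in (14) has probability at least $1/M$.

Given $\mathcal X$, the matrix $e^{\zeta\mathcal X}O$ is Haar for each real $\zeta$. By (13), (15) and Markov's inequality, there is an outcome in $\Omega$ with $O\in\mathcal S$, $RO\in\mathcal G$, and

$$\int_{|\zeta|\le4}|F|^2\le M^2,\qquad|T(RO)|^2+\int_{-1}^1|T(e^{\zeta\mathcal X}O)|^2\,d\zeta\le\epsilon^2.$$

Fix this outcome. Subharmonicity gives $|F|\le M$ on $|\zeta|\le3$, and hence $|F'|\le M$ on $[-1,1]$.

By Step 1, $W^\circ(e^{\zeta\mathcal X}O)\le2\epsilon$ on an interval $[-\eta,\eta]$ with $\eta=K^{-C}$. Thus $\int_{-\eta}^\eta|F|^2\le4\epsilon^2$. Together with the derivative bound, this gives $|F|\le\sqrt\epsilon$ on that interval.

Apply Hadamard's three-circles theorem to

$$u\mapsto F\big(\tfrac\eta2(u+u^{-1})\big),\qquad1\le|u|\le5/\eta.$$

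This function is bounded by $\sqrt\epsilon$ on the inner circle and by $M$ on the outer circle. The point $\zeta=1$ corresponds to some $u\in[1,2/\eta]$. Therefore

$$|F(1)|\le M\epsilon^{c/\log K}\le1/M.$$

However, $F(1)=W^\circ(RO)-T(RO)\ge K^{-C}-\epsilon>1/M$. This contradiction shows that $\mathbb P(W\le\epsilon)\le K^{-\beta}/2$, which is the lower bound. ∎

## Appendix D. Proof of Lemma 4

### Step 1: Moments of the Jacobian

Let $J=\binom IO$ and $\Delta(w,O)=\det(-J^\top\nabla^2\Phi_\lambda(w)J)$. We claim that, for fixed $w$ and $(k+2)$-pinned $O$,

$$\|\Delta\|_2\lesssim\mathbb E\Delta.\tag{16}$$

A pinned rotation can be coupled with a Haar rotation $\tilde O$ so that their difference has bounded rank. Indeed, multiply $\tilde O$ on the left by a rotation of a bounded-dimensional subspace that corrects its values on $L$. Choose this correction as a function of $\tilde O|_L$ alone. The result has a law invariant under right multiplication by $SO(L^\perp)$, so it is pinned.

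By Lemma 2(2) and eigenvalue interlacing, $\Delta$ is then within a factor $K^C$ of

$$\Delta_0=\det(H_1+\tilde O^\top H_2\tilde O).$$

By invariance, we may take $H_1,H_2$ diagonal. The Cauchy–Binet formula writes $\Delta_0$ as a nonnegative combination of squared minors of $\tilde O$.

By the QR decomposition, a $j\times j$ Gaussian determinant is, in absolute value, such a minor times an independent factor. For the squared minor, the ratio of the second moment to the squared mean is therefore at most the Gaussian ratio,

$$\prod_{i=1}^j\frac{i+2}i\le(n+1)^2.$$

Minkowski's inequality gives $\|\Delta_0\|_2\le(n+1)\mathbb E\Delta_0$, which proves (16).

### Step 2: A noisy stationarity equation

With $w=(m,Om)$, the map $T_O(m)=\theta(w)+O^\top\theta'(w)$ is the gradient of a smooth strongly convex function. It is a diffeomorphism with Jacobian $\Delta$.

Let $\xi\sim N(0,\varepsilon I)$ be independent of $O$, and put $w_\varepsilon=JT_O^{-1}(\xi)$. Changing variables gives

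$$\mathbb P((w_\varepsilon,O)\in\mathcal U)=\int\mathbb E\big[\mathbf 1_{\mathcal U}(w,O)\,\gamma_\varepsilon(T_O(m))\,\Delta(w,O)\big]\,dm.$$

For fixed $m$, condition first on $Om$ and then on $O^\top\theta'(w)$. This fixes $w$ and $T_O(m)$, and leaves $O$ $(k+2)$-pinned. Conditional Cauchy–Schwarz and (16) bound the integral by

$$K^C\sqrt p\int\mathbb E[\gamma_\varepsilon(T_O(m))\,\Delta]\,dm=K^C\sqrt p.$$

As $\varepsilon\to0$, we have $w_\varepsilon\to w_O$ in probability. Since $\mathcal U$ is open, the bound passes to the limit. ∎

## Appendix E. Proof of Theorem 5

### Step 1: Reduction to a smooth model

Move $\alpha|x|^2/4$ from $g$ to $f$. This changes neither $Z$ nor the value of any admissible pair.

Next, convolve each potential with a Gaussian of standard deviation $c/(Kn)$. By Assumption 1, each potential increases by at most $1/2$, and its Hessian now lies between $(\alpha/2)I$ and $K^CI$. Both $\log Z$ and $\log Z_{\rm EC}$ change by at most $1$. The new maximizing pair is within $1$ of optimal for the original model, so its variance parameter is at least $\underline v$.

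Rename $\alpha/2$ as $\alpha$ and $K^C$ as $K$. The model is now smooth, and $\log K\le Cn^{1/3}$.

### Step 2: Bounds at the optimizer

Fix $\lambda\in[0,4K]$ and $w$. After rescaling by $\sqrt v$, the densities in Lemma 2 satisfy the hypotheses of Lemma 3, with $K^C$ in place of $K$ and

$$\delta=(a+\lambda+\alpha/2)v,\qquad\delta'=a'v,\qquad s=(\lambda+\alpha/2)v.$$

Here we used $1-\delta\ge\alpha v/2$ and $1-\delta'\ge\alpha v$.

Put $s_0=C\log K/\sqrt n$. Apply Lemma 4 to the open set

$$\{\log W>C\log K\}\ \cup\ \{s>s_0,\ \log W<-C\log^2K/s\},$$

using Lemma 3 with $k+2$ and a sufficiently large $\beta$. Except with probability $K^{-3}$, the pair $(w_O,O)$ lies outside this set.

For $\lambda=0$, identity (2) reads $Z=Z_{\rm EC}W$. This proves the upper bound in (3), and it proves (4).

### Step 3: Adding curvature

Let $\lambda_i=2^iK^{-2}$ for $0\le i\le I$, where $2K\le\lambda_I\le4K$. By a union bound, Step 2 holds for $\lambda=0$ and all $\lambda_i$ with probability at least $1-1/K$.

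Let $v_i$ be the optimal variance parameter for $\lambda_i$. Lemma 2(1) gives $\lambda_Iv_I\ge1/2>s_0$. Let $j$ be the first index with $\lambda_jv_j>s_0$.

Testing each problem with the preceding maximizer gives $\Phi^*_{\lambda_0}\ge\Phi^*_0-1$ and

$$\Phi^*_{\lambda_{i+1}}\ge\Phi^*_{\lambda_i}-n\lambda_iv_i/2\ge\Phi^*_{\lambda_i}-ns_0/2\qquad(i<j).$$

The left side of (2) is at most $Z$, and $I\le C\log K$. Hence

$$\log Z\ge\Phi^*_{\lambda_j}-\frac{C\log^2K}{s_0}\ge\log Z_{\rm EC}-C\sqrt n\log^2K.\qquad∎$$

## Appendix F. Proofs of the Corollaries

### Proof of Corollary 6

The function $f$ is nonnegative and convex, with Hessian at most $(2/\varepsilon^2)I$. Assumption 1 holds with $\alpha=1/2$ and $K=\max\{n,2/\varepsilon^2\}$.

Project $X$ onto $j=\lceil c_0n\rceil$ left singular directions of $S$ with singular values above $c_0$. Data processing and the Gaussian entropy bound give

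$$\mathcal E\le-\mathrm{KL}(X\|e^{-g})\le\frac j2\Big(1+\log\frac{nv}{jc_0^2}\Big).$$

If $Z_\varepsilon\ge e^{-C_0n}$, this inequality and (3) bound $\underline v$ below by a positive constant. Now apply (4). ∎

### Proof of Corollary 7

**Step 1: Penalization.** Let $\Lambda$ be a sufficiently large constant power of $K$. Apply Theorem 5 to

$$g=\Lambda\operatorname{dist}(\cdot,\mathcal A)+|x|^2/2,\qquad f=\Lambda\operatorname{dist}(\cdot,\mathcal B).$$

Suppose that $\mathcal I=\mathcal A\cap O^\top\mathcal B$ contains a ball of radius $1/K$ about $x_0$. Every point within distance $u$ of both bodies lies in $x_0+(1+Ku)(\mathcal I-x_0)$. Therefore

$$e^{-1/2}\le\frac Z{\operatorname{vol}\mathcal I}\le\int_0^\infty\Lambda e^{-\Lambda u}(1+Ku)^n\,du\le2.$$

Also, $V_{\rm EC}\le\log Z_{\rm EC}+1/2$. It remains to prove the reverse inequality up to a constant.

**Step 2: Returning to hard constraints.** Take an admissible pair with $\mathcal E\ge\log Z_{\rm EC}-1$. Testing (1) with the uniform law on the inscribed ball shows that $\mathcal E\ge-Cn\log K$. We also have

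$$\mathcal E\le H(X),H(Y)\le\tfrac n2\log(2\pi ev),\qquad H(X)-\tfrac12\mathbb Eg(X)\le Cn,\qquad H(Y)-\tfrac12\mathbb Ef(Y)\le Cn.$$

The last two bounds follow from the Gibbs variational principle. It follows that $K^{-C}\le v\le K^C$, and that $|H(X)|$, $|H(Y)|$, $\mathbb Eg(X)$ and $\mathbb Ef(Y)$ are at most $Cn\log K$. These constants do not depend on $\Lambda$.

Let $X'$ be $X$ conditioned on $\operatorname{dist}(X,\mathcal A)\le\Lambda^{-1/2}$. The excluded event has probability $p\le CK^2\Lambda^{-1/2}$. The mean moves by at most $2\sqrt{pnv}$, and the variance grows by at most a factor $(1-p)^{-1}$. The excluded part has entropy at most $\frac n2\log(2\pi ev/p)$, so $H(X')\ge H(X)-1$ for large $\Lambda$.

The vector

$$\tilde X=(1-1/n)(X'+\mathbb EX-\mathbb EX')+x_0/n$$

then lies in $\mathcal A$, has variance at most $nv$, and has entropy at least $H(X)-C$. Construct $\tilde Y\in\mathcal B$ in the same way, using $Ox_0$. We have $\mathbb E\tilde Y=O\,\mathbb E\tilde X$.

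Finally, shrink the vector with the larger variance toward its mean until the variances agree. The resulting admissible pair has value at least

$$H(\tilde X)+H(\tilde Y)-\frac n2\log(2\pi ev)\ge\log Z_{\rm EC}-C.$$

**Step 3: Equal balls.** By scaling, take both balls to have radius $\sqrt n$. The log-volume minus the value of an admissible pair equals

$$\mathrm{KL}(X\|\text{uniform})+\mathrm{KL}\big(Y\|N(\mathbb EY,vI)\big).$$

If $v<1/2$, the first term is at least $cn$. Otherwise, put $u=n-\mathbb E|X|^2=n-\mathbb E|Y|^2$.

Under the uniform law, $\mathbb P(n-|x|^2>t)\le e^{-t/2}$, so the first term is at least $u/4-\log2$. By Markov's inequality, $Y$ puts mass at least $1/2$ on $\{n-2u\le|y|^2\le n\}$. This shell has mass at most $Cu/\sqrt n$ under $N(\mathbb EY,vI)$. The sum is therefore at least

$$\frac u4+\frac12\log\frac{\sqrt n}u-C\ge\frac14\log n-C.\qquad∎$$
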